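# A Sharp Four-Parent Limit for the CITS Algorithm with the Product-Kernel Hilbert-Schmidt Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric causal discovery needs statistics that become small under conditional independence. The CITS algorithm for time series uses the normalized Hilbert-Schmidt criterion, whose consistency has been claimed under mixing conditions alone. We determine how much of this claim any choice of kernels can deliver. We take variables in $[0,1]$ with positive $\alpha$-Hölder densities, $0<\alpha\le1$. The criterion has its usual form: fixed, bounded, $L^2$-dense kernels, product kernels for the extended variables, and one regularization constant $\epsilon_n$. For $d\le4\alpha$ conditioning variables, we construct kernels and constants that make the criterion consistent. For $d>4\alpha$, we give one conditionally independent distribution on which it diverges for all such kernels and all $n^{-1}\ll\epsilon_n\ll1$. For infinitely differentiable densities the boundary remains $d\le4$. The same boundary holds for CITS on faithful models with at most $d$ parents per variable, when all tests share one threshold and $n^{-1/2}\ll\epsilon_n\ll1$. The proofs connect the criterion to Voiculescu's theory of almost commuting operators.

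## 1 Introduction

Causal graphs of time series are often estimated by searching for conditional independence. In neural connectomics, for example, two neurons may be correlated only because they receive common inputs. The connection between them is discarded once conditioning on those inputs removes the dependence. It therefore matters how many inputs a statistic can adjust for.

The Causal Inference in Time Series (CITS) algorithm of Biswas, Sripada and Mukherjee [1] performs this search in a short time window. For non-Gaussian data it thresholds the Hilbert-Schmidt criterion $H_n$ of Fukumizu, Gretton, Sun and Schölkopf [4]. Lemma 4.1 of [1], following Lemma 3.4 of [2], asserts that $H_n$ is consistent for mixing processes whenever $n^{-1/3}\ll\epsilon_n\ll1$. Corollary 4.1 of [1] concludes that CITS recovers the graph. A later version also lists the criterion among the consistent tests [3].

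These assertions rest on Theorem 5 of [4], which assumes that three normalized covariance operators are Hilbert-Schmidt. For the form of the criterion used in CITS, that assumption fails whenever the conditioning variable is continuous. This leaves open whether the conclusion holds, at least for well-chosen kernels. See Section 4.1 for a review of related work.

In this paper we show that the answer depends on the number of conditioning variables. For positive Lipschitz or smoother densities on a cube, suitable product kernels can adjust for four variables. No fixed, bounded, $L^2$-dense product kernel can adjust for five, for any $n^{-1}\ll\epsilon_n\ll1$. For $\alpha$-Hölder densities the exact condition is $d\le4\alpha$. We then transfer both directions to CITS with a common threshold. In particular, the Hilbert-Schmidt parts of Lemma 4.1 and Corollary 4.1 of [1] are false as stated. They fail on a faithful, 2-dependent model with nine series and infinitely differentiable densities, whichever of these kernels is used.

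## 2 Results

### 2.1 Time series model and the CITS algorithm

We consider strictly stationary structural causal models

$$X_{v,t}=f_v(X_{\mathrm{pa}(v,t)},\varepsilon_{v,t}),\qquad v=1,\dots,p,\quad t\in\mathbb Z .$$

The parent sets are invariant under time shifts and lie at times $t-\tau,\dots,t-1$. The noise variables are mutually independent and independent of the past. Let $G$ be the unrolled directed acyclic graph (DAG). Its rolled graph $G_R$ has an edge $u\to v$ if $G$ has such an edge at some lag.

For $0<\alpha\le1$, a function has *smoothness $\alpha$* if $|f(z)-f(z')|\le C|z-z'|^\alpha$. It has *smoothness $\infty$* if it is infinitely differentiable. Throughout, $d\ge1$, $\alpha\in(0,1]\cup\{\infty\}$ and $\bar\alpha=\min(\alpha,1)$.

**Definition 2.1.** The class $\mathcal M(d,\alpha)$ consists of the models above, with any $p$ and $\tau$, that satisfy the following conditions.

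1. Every variable takes values in $[0,1]$ and has at most $d$ parents.
2. Its conditional density given its parents is positive and has smoothness $\alpha$ jointly in all arguments.
3. The process is faithful to $G$.

CITS cuts the series into $n$ consecutive windows of length $2\tau+1$ and treats them as samples. Its candidate edges are $X_{u,s}\to X_{v,2\tau+1}$ with $\tau+1\le s\le2\tau$. It deletes a candidate if

$$H_n(X_{u,s},X_{v,2\tau+1}\mid X_S)\le\gamma$$

for some set $S$ of other nodes in the window. We write $\hat G(\gamma)$ for the output and $\hat G_R(\gamma)$ for its rolled graph.

### 2.2 Properties of the Hilbert-Schmidt criterion

Let $(X_i,Y_i,Z_i)$, $i\le n$, be samples with law $P$, where $X,Y\in[0,1]$ and $Z$ takes values in a cube. The extended variables are $\ddot X=(X,Z)$ and $\ddot Y=(Y,Z)$.

**Definition 2.2.** A positive semidefinite kernel is *admissible* if it is bounded and measurable, and its reproducing kernel Hilbert space (RKHS) is separable and dense in $L^2(Q)$ for every probability measure $Q$.

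All continuous universal kernels are admissible, including the Gaussian, Laplace and Matérn kernels. We use admissible kernels $k_X,k_Y,k_Z$ that do not depend on $n$. As in [4], we put $k_{\ddot X}=k_Xk_Z$ and $k_{\ddot Y}=k_Yk_Z$.

Let $K_U$ be the Gram matrix of a variable $U$ and $\bar K_U$ its centered version. Put $R_U=\bar K_U(\bar K_U+n\epsilon_nI)^{-1}$. The criterion is

$$H_n(X,Y\mid Z)=\operatorname{Tr}\big[R_{\ddot Y}(I-R_Z)R_{\ddot X}(I-R_Z)\big], \tag{1}$$

with $R_Z=0$ if $Z$ is empty. Expanding the product gives the formula in [1].

Write $\|\cdot\|_q$ for the Schatten norm, which is the $\ell^q$ norm of the singular values. Write $E_U$ for conditional expectation given $U$, acting on $L^2(P)$. The population criterion of [1, 4] is

$$H(X,Y\mid Z)=\|E_{\ddot Y}(I-E_Z)E_{\ddot X}\|_2^2\in[0,\infty]. \tag{2}$$

**Assumption 1.** The sequence $(X_i,Y_i,Z_i)$ is strictly stationary, and its joint $\rho$-mixing coefficients are summable.

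The following elementary facts are proved in Appendix A.1. We claim no novelty for them.

**Lemma 2.1.** *Suppose that Assumption 1 holds and $\epsilon_n\to0$.*

1. *$H=0$ if and only if $X\perp Y\mid Z$. If the law of $Z$ has no atoms, then $H\in\{0,\infty\}$.*
2. *If $n\epsilon_n\to\infty$, then $\mathbb P(H_n>h)\to1$ for every $h<H$.*
3. *If $Z$ is empty and $n\epsilon_n^2\to\infty$, then $H_n\to H$ in probability.*

Thus every admissible kernel detects dependence. The question is whether $H_n\to0$ under conditional independence.

### 2.3 The critical conditioning dimension

**Theorem 2.1.** *Let $\mathcal P(d,\alpha)$ be the set of laws of $(X,Y,Z)$ on $[0,1]^2\times[0,1]^d$ that have a positive density of smoothness $\alpha$.*

*(a) If $d\le4\bar\alpha$, there are continuous universal kernels and a sequence $n^{-1/3}\ll\epsilon_n\ll1$ such that $H_n\to H$ in probability, for every $P\in\mathcal P(d,\alpha)$ and every sample satisfying Assumption 1.*

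*(b) If $d>4\bar\alpha$, there is a law $P^*\in\mathcal P(d,\alpha)$ with $X\perp Y\mid Z$ such that, for i.i.d. samples from $P^*$,*

$$H_n\to\infty\quad\text{in probability}$$

*for all admissible kernels and all sequences $n^{-1}\ll\epsilon_n\ll1$.*

Part (b) follows from Lemma 4.2, and part (a) from Lemmas 2.1 and 4.4.

The law $P^*$ is constructed as follows. Choose a map $c:[0,1]\to\mathbb R^{r_0}$ with

$$C^{-1}|z-z'|^{\bar\alpha}\le|c(z)-c(z')|\le C|z-z'|^{\bar\alpha},\qquad \int c=0,\qquad\int cc^\top=I. \tag{3}$$

For $\bar\alpha=1$, take $c(z)=\sqrt{12}\,(z-\tfrac12)$. For $\bar\alpha<1$, Assouad's embedding theorem [7] gives a map into some Euclidean space that satisfies the two inequalities. We restrict to the affine span of its image and apply an invertible affine map to obtain the two integrals.

Put $r=dr_0$ and $m(z)=(c(z_1),\dots,c(z_d))\in\mathbb R^r$. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ with $\varphi_j(x)=\sqrt2\cos(2\pi jx)$. For small $\theta\in(0,1)$,

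$$q(x\mid z)=1+\theta\,\varphi(x)\cdot m(z) \tag{4}$$

is a positive conditional density. Under $P^*$, the vector $Z$ is uniform, and $X$ and $Y$ are independent draws from $q(\cdot\mid Z)$. In the smooth case with $d=5$, the density (4) is linear in the five conditioning variables.

### 2.4 Inference from data: the limit for CITS

**Theorem 2.2.**

*(a) If $d\le4\bar\alpha$, there are continuous universal kernels and a sequence $n^{-1/3}\ll\epsilon_n\ll1$ with the following property. Every model in $\mathcal M(d,\alpha)$ has a $\gamma_*>0$ such that*

$$\mathbb P\big(\hat G(\gamma)=G\big)\to1\qquad\text{for all }0<\gamma<\gamma_* .$$

*(b) If $d>4\bar\alpha$, there is a 2-dependent model in $\mathcal M(d,\alpha)$, with $p=d+4$ and $\tau=2$, such that*

$$\mathbb P\big(\hat G_R(\gamma)=G_R\text{ for some }\gamma\big)\to0 .$$

*This holds for all sequences $n^{-1/2}\ll\epsilon_n\ll1$ and all admissible kernels, which may differ between variables and between conditioning sets.*

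In part (b) the common threshold may even be chosen after seeing both the data and the true graph. The model is bounded and 2-dependent, so it satisfies both sets of mixing assumptions in [1].

*Proof.* (a) The density of a block of consecutive times is a product of conditional densities, integrated over the preceding $\tau$ times. It is therefore positive and has smoothness $\alpha$, and the same holds for its marginals.

The $\tau$-step transition density is bounded below. By Doeblin's condition the process is geometrically $\phi$-mixing, and hence geometrically $\rho$-mixing [13]. So the windows satisfy Assumption 1.

Use the kernels and constants of Lemma 4.4, with Gaussian kernels for conditioning sets of more than $d$ nodes. If $X_{u,s}$ is not a parent of $X_{v,2\tau+1}$, the two are independent given $S=\mathrm{pa}(v,2\tau+1)$. Since $|S|\le d$, Lemma 4.4 gives $H_n\to0$. The candidate is thus deleted with probability tending to one.

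For a true edge, faithfulness gives $H>0$ for every $S$. Let $\gamma_*$ be the minimum of these finitely many values over all true edges. By Lemma 2.1(2), all true edges survive with probability tending to one.

(b) Let $Z_t=(X_{1,t},\dots,X_{d,t})$ and $X_{d+3,t}$ consist of independent uniform variables. Generate the other series by inverse distribution functions, with conditional densities

$$X_{d+1,t}\sim q(x\mid Z_{t-1}),\qquad X_{d+2,t}\sim q(x\mid Z_{t-2}),\qquad X_{d+4,t}\sim1+\theta^3\varphi_1(x)\varphi_1(X_{d+3,t-1}). \tag{5}$$

The connected components of the unrolled DAG are $(Z_t,X_{d+1,t+1},X_{d+2,t+2})$ and $(X_{d+3,t},X_{d+4,t+1})$. They are independent, so the process is 2-dependent. Appendix A.6 shows that it is faithful for small $\theta$.

Consider the non-adjacent pair $X=X_{d+1,4}$ and $Y=X_{d+2,5}$. The triple $(X,Y,Z_3)$ has law $P^*$. There are three kinds of conditioning set.

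- If $S$ contains all of $Z_3$, its other nodes lie outside the components of the tested triples, in every window. Lemma 4.2 gives $H_n\to\infty$.
- If $S$ is nonempty and misses a coordinate of $Z_3$, then $X$ and $Y$ are d-connected given $S$. Faithfulness and Lemma 2.1(1,2) give $H_n\to\infty$.
- If $S$ is empty, the density of $(X,Y)$ is $1+\theta^2\varphi(x)\cdot\varphi(y)$. Lemma 2.1(3) gives $H_n\to r\theta^4$.

For the candidates from series $d+3$ to series $d+4$, the unconditional statistics tend to $\theta^6$ at lag one and to $0$ at lag two.

Fix $h\in(\theta^6,r\theta^4)$. With probability tending to one, these two statistics are below $h$ and all statistics for $(X,Y)$ are above $h$. On that event, every $\gamma\le h$ retains the false edge $d+1\to d+2$, and every $\gamma>h$ deletes the true edge $d+3\to d+4$. ∎

## 3 Discussion

The number four has a simple informal explanation. Suppose that we condition by dividing the range of $Z$ into $h^{-d}$ cells of side $h$. Inside a cell, the conditional laws of $X$ and of $Y$ each vary by $h^{\bar\alpha}$. This leaves a covariance of order $h^{2\bar\alpha}$. The normalized criterion sums the squared covariances over the cells without averaging, which gives $h^{4\bar\alpha-d}$.

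When this exponent is negative, Theorem 2.1 shows that no admissible kernel avoids the divergence, even for infinitely smooth densities. When it is zero, combining many scales still makes the statistic vanish. Taking $\alpha<1/4$ shows that, over all positive continuous densities, even one conditioning variable is too many.

The two uniform-noise simulations in [1] do not probe this problem at lag one. In both models every non-adjacent pair at that lag is marginally independent, so the empty conditioning set suffices. Our example does not affect the oracle version of CITS or the version based on partial correlations.

The results have two limitations. First, the kernels in the positive direction are built for the proof. We give no convergence rate for them, and we do not claim that the Gaussian kernel works for $d\le4$. Second, the negative direction concerns the statistic (1) and a threshold shared by all tests, as in the guarantee of [1]. It does not cover separately calibrated tests, kernels that change with $n$, or non-product kernels for the extended variables.

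## 4 Methods

### 4.1 Kernel measures of conditional dependence - Review

Theorem 5 of [4] proves consistency for i.i.d. data when $\epsilon_n\to0$, $n\epsilon_n^3\to\infty$, and the normalized cross-covariance operators between the three variables are Hilbert-Schmidt. For (1), one of these operators links $Z$ with $(Y,Z)$. If $Z$ is continuous, it is an isometry on an infinite-dimensional space (Appendix A.1), so the theorem does not apply. The extension to mixing data in [2] omits this hypothesis. Unnormalized criteria [12], and normalized criteria that extend only one variable [14], are different statistics.

Shah and Peters [8] show that a test with valid level over all absolutely continuous null laws has no power. Pointwise testability is studied in [9], and testing under smoothness conditions in [11]. He et al. [10] trace the false rejections of a related kernel test to regression error. Theorem 2.1(b) concerns one family of statistics, but it uses a single null law for the whole family and all sample sizes. That law can be infinitely smooth.

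The closest mathematical work is in operator theory. Voiculescu [5] proved that $d\ge2$ commuting self-adjoint operators can be simultaneously diagonalized after a perturbation in the Schatten class of exponent $d$. He also proved that absolutely continuous spectrum rules out smaller exponents. David and Voiculescu [6] treat fractional dimensions. Lemma 4.1 adapts the duality argument from this theory, and Lemma 4.3 adapts Voiculescu's averaging of projections over many scales.

The new steps are the reduction of (1) to Schatten-4 commutators, a version of the obstruction for finite random samples, and the construction of consistent kernels. A sample version is needed because multiplication operators on $n$ points are already diagonal, so the classical obstruction does not apply to them directly.

### 4.2 Divergence above the critical dimension

The first lemma says that a matrix which nearly commutes with the coordinates of a random point cloud cannot average effectively over nearby points. Write $[M,R]=MR-RM$.

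**Lemma 4.1.** *Let $m_1,\dots,m_n$ be i.i.d. in $\mathbb R^r$, with $\mathbb E|m_1-m_2|^{-\beta}<\infty$ for some $\beta>4$. Put $M_j=\operatorname{diag}(m_{1j},\dots,m_{nj})$. For each $t>0$ there is a random variable $\Xi_t\ge0$ such that almost surely, for all real $n\times n$ matrices $R$,*

$$\Big|\frac1n\sum_{a\ne b}R_{ab}\,e^{-t^2|m_a-m_b|^2/2}\Big|\le\Xi_t\max_j\|[M_j,R]\|_4 . \tag{6}$$

*Moreover $\mathbb E\,\Xi_t\le Ct^{1-\beta/4}$, where $C$ does not depend on $n$ or $t$.*

For the kernel ridge smoother, the left side of (6) tends to one for each $t$. Its commutators therefore diverge, and the product structure forces $H_n$ to diverge with them.

**Lemma 4.2.** *Let $d>4\bar\alpha$, and let $(X_i,Y_i,Z_i^0)$ be i.i.d. from $P^*$. Let $Z_i=(Z_i^0,Z_i')$, where $(Z_i')$ is a stationary sequence of possibly empty vectors, independent of these triples. Then $H_n(X,Y\mid Z)\to\infty$ in probability for all admissible kernels and all $n^{-1}\ll\epsilon_n\ll1$.*

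See Appendices A.2 and A.3 for the proofs.

### 4.3 Mathematical guarantee up to the critical dimension

Let $\mathcal B$ be the set of functions $g:[0,1]^d\to[-1,1]$ with $|g(z)-g(z')|\le|z-z'|_\infty^{\bar\alpha}$. Let $M_g$ denote multiplication by $g$. For a finite-dimensional space $V\subset L^2([0,1]^d)$ with orthogonal projection $\Pi_V$, define

$$\omega(V)=\sup_{g\in\mathcal B}\|(I-\Pi_V)M_g\Pi_V\|_4 .$$

**Lemma 4.3.** *If $d\le4\bar\alpha$, every finite-dimensional space $V_0$ of polynomials is contained in finite-dimensional spaces $V$ of polynomials with $\omega(V)$ arbitrarily small.*

Suppose that $d\le4\bar\alpha$. For each dimension $1\le j\le d$, use Lemma 4.3 to choose polynomial spaces $V_1^j\subset V_2^j\subset\cdots$ on $[0,1]^j$. We require that $V_l^j$ contain all polynomials of degree at most $l$ and that $\omega(V_l^j)\le1/l$. Let $W_l$ be the space of univariate polynomials of degree less than $l$.

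Write $\pi_V$ for the integral kernel of $\Pi_V$. Let $B_l\ge1$ bound the diagonals of $\pi_{W_l}$ and of all $\pi_{V_l^j}$. It then also bounds the dimensions of these spaces. Define

$$\lambda_1=\frac1{2B_1},\qquad\eta_l=\frac{\lambda_l^2}{lB_l^2},\qquad\lambda_{l+1}=\frac{\eta_l}{2lB_{l+1}} .$$

Since $\lambda_{l+1}B_{l+1}=\eta_l/(2l)\le\lambda_lB_l/2$, we have

$$\sum_i\lambda_iB_i\le1,\qquad\sum_{i>l}\lambda_iB_i\le\eta_l/l,\qquad\eta_l\downarrow0. \tag{7}$$

For a conditioning vector of dimension $j$, use the kernels

$$k_X=k_Y=\sum_l\lambda_l\pi_{W_l},\qquad k_Z=\sum_l\lambda_l\pi_{V_l^j}. \tag{8}$$

These kernels are continuous by (7). They are universal because their RKHSs contain all polynomials.

Finally, let $\epsilon_n$ be the smallest $\eta_l$ that is at least $n^{-1/9}$, or $\eta_1$ if there is none. Then $n^{-1/3}\ll\epsilon_n\ll1$.

**Lemma 4.4.** *Let $d\le4\bar\alpha$, and use these kernels and constants. Suppose that $Z$ has dimension $0\le j\le d$, that $(X,Y,Z)$ has a positive density of smoothness $\alpha$, and that Assumption 1 holds. If $X\perp Y\mid Z$, then $H_n\to0$ in probability.*

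See Appendices A.4 and A.5 for the proofs.

## References

1. R. Biswas, S. Sripada and S. Mukherjee. Inferring causality from time series data based on structural causal model and its application to neural connectomics. arXiv:2312.09604 (2023).
2. R. Biswas and S. Mukherjee. Consistent causal inference from time series with PC algorithm and its time-aware extension. arXiv:2210.09038 (2022).
3. R. Biswas, S. Sripada, S. Mukherjee and R. Abbasi-Asl. CITS: Nonparametric statistical causal modeling for high-resolution time series. arXiv:2508.01920 (2025).
4. K. Fukumizu, A. Gretton, X. Sun and B. Schölkopf. Kernel measures of conditional dependence. *Adv. Neural Inf. Process. Syst.* **20**, 489–496 (2007).
5. D. Voiculescu. Some results on norm-ideal perturbations of Hilbert space operators. *J. Operator Theory* **2**, 3–37 (1979).
6. G. David and D. Voiculescu. s-Numbers of singular integrals for the invariance of absolutely continuous spectra in fractional dimensions. *J. Funct. Anal.* **94**, 14–26 (1990).
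7. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111**, 429–448 (1983).
8. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–1538 (2020).
9. D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221 (2026).
10. Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland. On the hardness of conditional independence testing in practice. arXiv:2512.14000 (2025).
11. M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.* **49**, 2151–2177 (2021).
12. T. Sheng and B. K. Sriperumbudur. On distance and kernel measures of conditional independence. arXiv:1912.01103 (2019).
13. R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2**, 107–144 (2005).
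14. Kernel score tests for independence and conditional independence via regularized Pearson divergence. arXiv:2612.49954.

## A Proofs of the Main Results

### A.1 Operator form of the criterion and proof of Lemma 2.1

The RKHS of a product of admissible kernels is dense in every $L^2$ space. To see this, approximate a product of bounded functions one factor at a time.

Let $Q$ be $P$ or the empirical measure $P_n$. Define $\Phi_U:\mathcal H_U\to L^2(Q)$ by $\Phi_Uf=f(U)-Qf$, and put $C_{UU'}=\Phi_U^*\Phi_{U'}$. Set

$$R_U=\Phi_U(C_{UU}+\epsilon)^{-1}\Phi_U^*,\qquad A=\Phi_{\ddot Y}^*(I-R_Z)\Phi_{\ddot X}=C_{\ddot Y\ddot X}-C_{\ddot YZ}(C_{ZZ}+\epsilon)^{-1}C_{Z\ddot X}.$$

The trace in (1), formed from these operators, equals

$$H_\epsilon(Q)=\big\|(C_{\ddot Y\ddot Y}+\epsilon)^{-1/2}A\,(C_{\ddot X\ddot X}+\epsilon)^{-1/2}\big\|_2^2. \tag{9}$$

For $Q=P_n$ we have $\Phi_U\Phi_U^*=\bar K_U/n$, so $H_n=H_{\epsilon_n}(P_n)$. We mark the empirical $\Phi$, $C$ and $A$ by hats.

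For $Q=P$, take the polar decomposition $\Phi_U=O_UC_{UU}^{1/2}$. Density gives $O_UO_U^*=E_U-E_\emptyset$. The normalized operators of [4] are $O_U^*O_{U'}$. The conditional operator is therefore $O_{\ddot Y}^*(I-E_Z)O_{\ddot X}$, which gives (2). It also follows that $O_{\ddot Y}^*O_Z$ is isometric on the initial space of $O_Z$.

Under Assumption 1, averages of bounded centered Hilbert-valued functions of the samples are $O_P(n^{-1/2})$. This follows by summing the scalar $\rho$-mixing variance bound over coordinates. In particular, $\|\hat C_{UU'}-C_{UU'}\|_2=O_P(n^{-1/2})$.

The norms $\|A\|_2$ and $\|\hat A\|_2$ are bounded. The resolvent identity gives $\|\hat A-A\|_2=O_P(\epsilon_n^{-2}n^{-1/2})$. Write (9) as $\operatorname{Tr}[(C_{\ddot Y\ddot Y}+\epsilon)^{-1}A(C_{\ddot X\ddot X}+\epsilon)^{-1}A^*]$ and replace one factor at a time. This gives

$$H_n-H_{\epsilon_n}(P)=O_P(\epsilon_n^{-4}n^{-1/2}). \tag{10}$$

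We also use the ridge identity, valid for any bounded operator $\Phi$:

$$\langle y,\epsilon(\Phi\Phi^*+\epsilon)^{-1}y\rangle=\min_h\{\|y-\Phi h\|^2+\epsilon\|h\|^2\}. \tag{11}$$

*Part 1.* Let $T=E_{\ddot Y}(I-E_Z)E_{\ddot X}$. For functions $f(X,Z)$ and $g(Y,Z)$, we have $\langle g,Tf\rangle=\mathbb E\operatorname{Cov}(f,g\mid Z)$. These quantities all vanish exactly when $X\perp Y\mid Z$.

Suppose that $Tf\ne0$ and that $Z$ has no atoms. The operator $T$ commutes with multiplication by bounded functions of $Z$. Hence, for some $\delta>0$, the event

$$\mathbb E[(Tf)^2\mid Z]\ge\delta\,\mathbb E[f^2\mid Z]>0$$

has positive probability. Split it into infinitely many $Z$-measurable events $\Omega_i$ of positive probability. The nonzero functions $f1_{\Omega_i}$ are orthogonal and satisfy $\|T(f1_{\Omega_i})\|^2\ge\delta\|f1_{\Omega_i}\|^2$. So $H=\infty$.

*Part 2.* Fix $f\in\mathcal H_{\ddot X}$ and $g\in\mathcal H_{\ddot Y}$. Write $f=E_Zf+\xi$ and $g=E_Zg+\zeta$. Then $\langle g,\hat Af\rangle=\mathfrak b(g,f)$, where $\mathfrak b$ is the positive semidefinite form of $I-R_Z$ on empirically centered vectors in $L^2(P_n)$. By (11) and density,

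$$\mathbb E\,\mathfrak b(E_Zf,E_Zf)\le\inf_h\{\|E_Zf-h\|_{L^2(P)}^2+\epsilon_n\|h\|^2_{\mathcal H_Z}\}\to0 .$$

Since $\mathbb E[\xi\mid Z]=0$, we also have

$$\langle\xi,R_Z\xi\rangle_{P_n}\le\|\hat\Phi_Z^*\xi\|^2/\epsilon_n=O_P\big(1/(n\epsilon_n)\big).$$

The same bounds hold for $g$. By Cauchy-Schwarz, $\langle g,\hat Af\rangle\to\mathbb E\xi\zeta=\langle g,Tf\rangle$ in probability.

Now take finite families $f_a\in\mathcal H_{\ddot X}$ and $g_b\in\mathcal H_{\ddot Y}$, each with identity covariance matrix under $P$. The vectors $(\hat C_{\ddot X\ddot X}+\epsilon_n)^{1/2}f_a$ are asymptotically orthonormal, and likewise for the $g_b$. Hence (9) gives

$$H_n\ge\sum_{a,b}\langle g_b,Tf_a\rangle^2-o_P(1).$$

By density, the supremum of these sums is $H$.

*Part 3.* Here $\|\hat C_{UU}-C_{UU}\|=o_P(\epsilon_n)$, so $(\hat C_{UU}+\epsilon_n)^{-1}\preceq(1+o_P(1))(C_{UU}+\epsilon_n)^{-1}$. Therefore

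$$H_n^{1/2}\le(1+o_P(1))\big(H_{\epsilon_n}(P)^{1/2}+\|\hat C_{YX}-C_{YX}\|_2/\epsilon_n\big).$$

The last term is $o_P(1)$. In the population, $H_\epsilon(P)=\|R_Y^{1/2}TR_X^{1/2}\|_2^2\le H$. Part 2 supplies the matching lower bound. ∎

### A.2 Proof of Lemma 4.1

Put $w_{ab}=m_a-m_b$, which is almost surely nonzero for $a\ne b$. For $u>0$, define matrices

$$B^{j,u}_{ab}=u\,w_{ab,j}\,e^{-u^2|w_{ab}|^2/2}.$$

We have $[M_j,R]_{ab}=w_{ab,j}R_{ab}$. For $w\ne0$, we also have $e^{-t^2|w|^2/2}=\int_t^\infty u|w|^2e^{-u^2|w|^2/2}\,du$. The expression inside the absolute value in (6) therefore equals

$$\frac1n\int_t^\infty\sum_j\sum_{a,b}[M_j,R]_{ab}\,B_{ab}^{j,u}\,du .$$

By Hölder's inequality for Schatten norms, (6) holds with

$$\Xi_t=\frac1n\int_t^\infty\sum_j\|B^{j,u}\|_{4/3}\,du .$$

It remains to bound its expectation. For $\xi\in\mathbb R^r$, let $e_\xi=(e^{i\xi\cdot m_a})_{a\le n}$. If $g$ is standard Gaussian in $\mathbb R^r$, then

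$$B^{j,u}=-i\,\mathbb E_g\big[g_j\,e_{ug}e_{ug}^*\big].$$

Each matrix $e_\xi e_\xi^*$ has trace norm $n$, so $\|B^{j,u}\|_1\le n$.

The diagonal of $B^{j,u}$ vanishes, and $x^2e^{-x^2}\le C_\beta x^{-\beta}$ for $x>0$. Hence $\mathbb E\|B^{j,u}\|_2^2\le Cn^2u^{-\beta}$. Using $\|B\|_{4/3}\le\|B\|_1^{1/2}\|B\|_2^{1/2}$ and Jensen's inequality, we obtain

$$\mathbb E\|B^{j,u}\|_{4/3}\le Cn\,u^{-\beta/4}.$$

Since $\beta>4$, integration gives $\mathbb E\,\Xi_t\le Ct^{1-\beta/4}$. ∎

### A.3 Proof of Lemma 4.2

*Step 1: centering is negligible.* Define $\tilde R_U$ and $\tilde H_n$ as in (1), with $K_U$ in place of $\bar K_U$. The difference $\bar K_U-K_U$ has rank at most two. By the resolvent identity, so does $R_U-\tilde R_U$, and its operator norm is at most one. Replacing the four factors of (1) in turn gives $|H_n-\tilde H_n|\le8$.

From now on, write $R=\tilde R_Z$ and $D=I-R$. Let $M_j$ be as in Lemma 4.1, with $m_a=m(Z_a^0)$.

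*Step 2: the product structure.* The linear map $u\mapsto(\int u,\int u\varphi)$ from $\mathcal H_X$ to $\mathbb R^{r+1}$ has dense range, so it is onto. Fix $j\le r$. By (4), there is a $u\in\mathcal H_X$ such that $\mathbb E[u(X)\mid Z]$ is the $j$th coordinate of $m(Z^0)$. Choose $v\in\mathcal H_Y$ with the same property. Let $\kappa$ bound the RKHS norms and supremum norms of both functions.

Put $\mathbf u=(u(X_a))_a$, $\mathbf v=(v(Y_a))_a$ and $\Lambda=\operatorname{diag}(\mathbf u)/\kappa$. Cauchy-Schwarz in $\mathcal H_X$ gives $K_X\succeq\mathbf u\mathbf u^\top/\kappa^2$. The Schur product theorem then gives $K_{\ddot X}\succeq\Lambda K_Z\Lambda$.

The function $x/(x+n\epsilon_n)$ is operator monotone, and $\Lambda^2\preceq I$. Hence

$$\tilde R_{\ddot X}\succeq\Lambda K_Z^{1/2}\big(K_Z^{1/2}\Lambda^2K_Z^{1/2}+n\epsilon_nI\big)^{-1}K_Z^{1/2}\Lambda\succeq\Lambda R\Lambda .$$

The same argument applies to $Y$. Substituting both bounds into the trace gives

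$$\kappa^2\tilde H_n^{1/2}\ge\|T\|_2,\qquad T=R^{1/2}\operatorname{diag}(\mathbf v)\,D\operatorname{diag}(\mathbf u)\,R^{1/2}. \tag{12}$$

*Step 3: reduction to commutators.* Condition on $Z_1,\dots,Z_n$. The $2n$ entries of $\mathbf u$ and $\mathbf v$ are then independent, and both vectors have mean $\mu=(m_{aj})_a$. So $T$ has conditional mean

$$\bar T=R^{1/2}M_jDM_jR^{1/2}.$$

Choose a matrix $N$, depending only on the $Z_a$, with $\|N\|_2=1$ and $\langle\bar T,N\rangle=\|\bar T\|_2$. Put $N'=R^{1/2}NR^{1/2}$ and $\Gamma_{ab}=D_{ab}N'_{ab}$. Then $\langle T,N\rangle=\mathbf v^\top\Gamma\mathbf u$. Its conditional variance is at most

$$\kappa^4\|\Gamma\|_2^2+\kappa^2|\Gamma\mu|^2+\kappa^2|\Gamma^\top\mu|^2\le3\kappa^4 .$$

The last inequality is Cauchy-Schwarz. It uses $\|N'\|_2\le1$, $|\mu_a|\le\kappa$, and the fact that the rows and columns of $D$ have length at most one. By Chebyshev's inequality, $\|T\|_2\ge\|\bar T\|_2-O_P(1)$.

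Next, $\|\bar T\|_2=\|D^{1/2}M_jR^{1/2}\|_4^2$. The identity $[M_j,R]=DM_jR-RM_jD$ gives $\|[M_j,R]\|_4\le2\|D^{1/2}M_jR^{1/2}\|_4$. Together with (12), this yields

$$\kappa^2\tilde H_n^{1/2}\ge\tfrac14\|[M_j,R]\|_4^2-O_P(1)\qquad\text{for each }j\le r. \tag{13}$$

*Step 4: the commutators diverge.* Fix $\xi\in\mathbb R^r$. Apply (11), without centering, to the real and imaginary parts of $e_\xi$. Density of $\mathcal H_Z$ and $\epsilon_n\to0$ give $\mathbb E[n^{-1}e_\xi^*De_\xi]\to0$. These variables lie in $[0,1]$. By dominated convergence, for each $t$,

$$\frac1n\sum_{a,b}R_{ab}e^{-t^2|m_a-m_b|^2/2}=\mathbb E_g\big[n^{-1}e_{tg}^*Re_{tg}\big]\to1\quad\text{in probability}.$$

The diagonal contributes $n^{-1}\operatorname{Tr}R\le\|k_Z\|_\infty/(n\epsilon_n)\to0$. So the left side of (6) tends to one.

Choose $\beta\in(4,d/\bar\alpha)$. By (3), $\mathbb E|m_1-m_2|^{-\beta}\le C\,\mathbb E|Z_1^0-Z_2^0|^{-\bar\alpha\beta}<\infty$. Lemma 4.1 and Markov's inequality give, for all $L,t>0$,

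$$\limsup_n\mathbb P\Big(\max_j\|[M_j,R]\|_4\le L\Big)\le\limsup_n\mathbb P\Big(\Xi_t\ge\frac1{2L}\Big)\le2LCt^{1-\beta/4}.$$

Letting $t\to\infty$ shows that the maximum diverges in probability. By (13) and Step 1, so does $H_n$. ∎

### A.4 Proof of Lemma 4.3

Let $\Pi_j$ project onto the functions that are constant on dyadic cubes of side $2^{-j}$. Its rank is $2^{jd}$. Fix an integer $L$, and let $F$ be the range of $\Pi_{2L}$.

In each cube of side $2^{-2L}$, choose a mean-zero function of unit $L^2$ norm, supported in that cube within distance $\rho$ of its center. Mapping the normalized indicator of each cube to its chosen function defines an isometry $J:F\to F^\perp$.

Put $\vartheta_j=\frac\pi2(2L-j)/L$ for $L\le j\le2L$. Let $\Theta:F\to F$ equal $\pi/2$ on the range of $\Pi_L$, and equal $\vartheta_j$ on the range of $\Pi_j-\Pi_{j-1}$ for $L<j\le2L$. Then

$$T=\sin\Theta+J\cos\Theta$$

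is an isometry on $F$ that fixes the range of $\Pi_L$. We first show that $V'=TF$ satisfies $\omega(V')\le CL^{-3/4}$.

Let $g\in\mathcal B$ and $M=M_g$. Let $M_*$ multiply, on each cube of side $2^{-2L}$, by the value of $g$ at its center. On $F$,

$$MT-TM_*=(M\sin\Theta-\sin\Theta\,M_*)+J[M_*,\cos\Theta]+(MJ-JM_*)\cos\Theta. \tag{14}$$

The last term has operator norm at most $\rho^{\bar\alpha}$ and rank at most $2^{2Ld}$. Choose $\rho$ so that its Schatten-4 norm is at most $1/L$.

For $h=\sin$ and $h=\cos-1$, summation by parts gives

$$h(\Theta)=\sum_{j=L}^{2L-1}\big(h(\vartheta_j)-h(\vartheta_{j+1})\big)\Pi_j .$$

Apart from the isometry $J$, each of the first two terms in (14) thus has the form $\frac\pi{2L}\Delta$, where

$$\Delta=\sum_{j=L}^{2L-1}a_j\Delta_j,\qquad|a_j|\le1,\qquad\Delta_j=M'\Pi_j-\Pi_jM_*,\qquad M'\in\{M,M_*\}.$$

The rank of $\Delta_j$ is at most $2^{jd+1}$. Both $M'$ and $M_*$ are within $2^{-j\bar\alpha}$ of multiplication by the values of $g$ at the centers of the level-$j$ cubes. That operator commutes with $\Pi_j$. Since $d\le4\bar\alpha$, it follows that $\|\Delta_j\|\le2\cdot2^{-jd/4}$.

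For each $i\ge0$, the terms with $j<i$ have total rank less than $2^{id+1}$. The remaining terms have total operator norm at most $C2^{-id/4}$. Hence the $k$th singular value of $\Delta$ is at most $Ck^{-1/4}$. The rank of $\Delta$ is less than $2^{2Ld+1}$, so

$$\|\Delta\|_4^4\le C\sum_{k<2^{2Ld+1}}k^{-1}\le CL .$$

Thus $\|MT-TM_*\|_4\le CL^{-3/4}$, uniformly in $g$. The bound on $\omega(V')$ now follows from

$$(I-\Pi_{V'})M\Pi_{V'}=(I-\Pi_{V'})(MT-TM_*)T^* .$$

It remains to pass to polynomials. For any two spaces, $|\omega(V)-\omega(V')|\le2\|\Pi_V-\Pi_{V'}\|_4$. Consider the orthogonal decomposition

$$V'=\Pi_{V'}V_0\oplus(V'\cap V_0^\perp).$$

As $L\to\infty$, we have $\Pi_{V'}\to I$ strongly, because $\Pi_{V'}\succeq\Pi_L$. Replacing the first summand by $V_0$ therefore changes the projection by an operator of rank at most $2\dim V_0$ whose norm tends to zero.

Fix a large $L$ and make this replacement. Then approximate a basis of the second summand by polynomials. The dimension is now fixed, so this changes the projection arbitrarily little in Schatten-4 norm. ∎

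### A.5 Proof of Lemma 4.4

By (10) and the choice of $\epsilon_n$, it suffices to prove that $H_{\eta_l}(P)\to0$. If $Z$ is empty, then $A=C_{YX}=0$ and there is nothing to prove.

Otherwise write $V_l=V_l^j$. Let $f_->0$ and $f_+$ be lower and upper bounds for the joint density. They also bound its marginals. Constants below may depend on $P$ but not on $l$.

*Step 1: the smoothers are nearly projections.* Let $F_Z=V_l$ and $F_{\ddot X}=F_{\ddot Y}=W_l\otimes V_l$, viewed as spaces of functions of the respective variables. Let $\mathsf P_U$ be the orthogonal projection onto $F_U$ in $L^2(P)$.

Truncate the sums (8) at $l$. This splits each $k_U$ into a head and a positive semidefinite tail, and accordingly $\Phi_U\Phi_U^*=T_0+T_1$. By (7), $\operatorname{Tr}T_1\le2\eta_l/l$. The resolvent identity gives

$$\|R_U-T_0(T_0+\eta_l)^{-1}\|_1\le2/l .$$

The range of $T_0$ consists of the centered functions in $F_U$, and the head kernel dominates $\lambda_l^2\pi_{F_U}$. So for nonzero centered $g\in F_U$,

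$$\langle g,T_0g\rangle_P\ge\lambda_l^2\sup_{0\ne w\in F_U}\frac{\langle g,w\rangle_P^2}{\|w\|_{\rm Leb}^2}\ge\lambda_l^2f_-\|g\|_P^2,$$

where the last step takes $w=g$. Since $\dim F_U\le B_l^2$, we obtain

$$\|R_U-(\mathsf P_U-E_\emptyset)\|_1\le\frac2l+\frac{B_l^2\eta_l}{\lambda_l^2f_-}=O(1/l).$$

All three spaces contain the constants, so the terms involving $E_\emptyset$ cancel in the trace. Hence

$$H_{\eta_l}(P)=\|\mathsf P_{\ddot Y}(I-\mathsf P_Z)\mathsf P_{\ddot X}\|_2^2+O(1/l). \tag{15}$$

*Step 2: the remaining term is small.* Take Lebesgue-orthonormal bases $w_1,\dots,w_l$ of $W_l$ and $(v_i)$ of $V_l$. The products $w_av_i$ have Gram matrix at least $f_-I$ in $L^2(P)$. So the squared norm in (15) is at most

$$f_-^{-2}\sum_{a,b\le l}\ \sum_{i,i'}\big\langle w_b(Y)v_{i'},(I-\mathsf P_Z)\,w_a(X)v_i\big\rangle_P^2. \tag{16}$$

Put $g_a(z)=\mathbb E[w_a(X)\mid Z=z]$ and $g_b'(z)=\mathbb E[w_b(Y)\mid Z=z]$. By conditional independence, we may replace $w_a(X)$ and $w_b(Y)$ in (16) by $g_a$ and $g_b'$.

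The conditional densities are $\bar\alpha$-Hölder and $\int|w_a|\le1$. Hence all $g_a$ and $g'_b$ lie in one fixed multiple of $\mathcal B$. The operators

$$L_a=(I-\Pi_{V_l})M_{g_a}\Pi_{V_l},\qquad L_b'=(I-\Pi_{V_l})M_{g_b'}\Pi_{V_l}$$

therefore have Schatten-4 norm at most $C/l$.

Let $\iota:L^2(\mathrm{Leb})\to L^2(P_Z)$ be the identity map, so that $\|\iota\|^2\le f_+$. Since $I-\mathsf P_Z$ annihilates $V_l$, the inner sum in (16) equals

$$\big\|(L_b')^*\iota^*(I-\mathsf P_Z)\iota L_a\big\|_2^2\le f_+^2\|L_b'\|_4^2\|L_a\|_4^2\le Cl^{-4}.$$

There are $l^2$ pairs $(a,b)$, so (16) is $O(l^{-2})$. By (15), $H_{\eta_l}(P)\to0$. ∎

### A.6 Faithfulness of model (5)

It suffices to show that two nodes which are d-connected given a set are conditionally dependent given that set. The components are independent, so we may work inside one component. The two-node components are dependent by construction.

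Consider a component $(Z,X,Y)$ with law $P^*$. Split $\varphi$ into blocks $\psi_1,\dots,\psi_d$ of length $r_0$. For $\mathcal A\subseteq\{1,\dots,d\}$, put $a(x)=\sum_{j\in\mathcal A}\psi_j(x)\cdot c(z_j)$. By (3), the density of $(X,Y,Z_{\mathcal A})$ is

$$f=(1+\theta a(x))(1+\theta a(y))+\theta^2\sum_{j\notin\mathcal A}\psi_j(x)\cdot\psi_j(y).$$

Consequently,

$$\log f=\theta\big(a(x)+a(y)\big)+\theta^2\Big(\sum_{j\notin\mathcal A}\psi_j(x)\cdot\psi_j(y)-\frac{a(x)^2+a(y)^2}2\Big)+O(\theta^3).$$

If one child is marginalized out, the terms involving it are dropped.

The densities are positive and continuous. If two coordinates were independent given the others, every mixed second difference of $\log f$ in those coordinates would vanish. Fix $\delta=c(1)-c(0)\ne0$. There are three kinds of d-connection.

1. *A parent $Z_j$ and a child.* The mixed difference has leading term $\theta\,(\psi_j(x)-\psi_j(x'))\cdot\delta$.
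2. *The two children, given $Z_{\mathcal A}$ with $\mathcal A\ne\{1,\dots,d\}$.* Using the same points $x,x'$ for both, the leading term is $\theta^2\sum_{j\notin\mathcal A}|\psi_j(x)-\psi_j(x')|^2$.
3. *Two parents $Z_i,Z_j$, given at least one child.* Setting the given children equal to $x$, the leading term is $-\theta^2(\psi_i(x)\cdot\delta)(\psi_j(x)\cdot\delta)$ times the number of given children.

Each $\psi_j\cdot\delta$ is a nonconstant trigonometric polynomial. So each leading coefficient is nonzero at suitable points that do not depend on $\theta$. There are finitely many cases, and hence the model is faithful for all sufficiently small $\theta>0$. ∎
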